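# When Do Shared Level Sets Suffice for Preference Learning with Proxies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2024) showed that proxy preferences reduce the need for expert preferences when the proxy and true policies have the same level sets and are related by an $L$-Lipschitz adapter on a $D$-dimensional latent space. Their sample bound grows like $L^D$. We ask how much adapter regularity is needed if the true policy is Lipschitz in a $d$-dimensional prompt embedding, as their no-proxy baseline assumes. For proxy encoders of smoothness $k>1$, the minimax cost of the adapter is $L^\theta$, where $\theta=0$ if $D=1$ and $\theta=\min\{D,(d-D)/(k-1)\}$ if $D\ge2$. We determine the minimax risk for every sample size and every Hölder adapter class up to constants, except for a logarithmic gap at $k=d/D$. Adapter regularity can be dropped entirely for scalar encoders, analytic encoders and neural networks of fixed architecture. It cannot be dropped for smooth encoders: for every $D\ge2$ there is a $C^\infty$ proxy whose exact level sets improve the no-proxy rate by at most a squared logarithm.

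## 1 Introduction

Language models are often aligned with plentiful feedback from inexpensive raters and a little feedback from experts. Zhu et al. (2024) gave four conditions under which the inexpensive feedback provably helps. The main one is qualitative: the proxy and the expert agree about which prompts call for the same response. The true policy is then a function of the proxy policy, called the *adapter*. A further condition asks that the adapter be Lipschitz, and their sample bound comes from counting Lipschitz adapters.

The Lipschitz condition can fail in ordinary situations. Suppose a junior and a senior lawyer sort contracts into the same categories. The junior lawyer notices that two clauses differ but changes her advice only slightly, while the senior lawyer changes hers completely. The proxy has recorded the distinction, but the adapter must magnify it enormously. A bound that grows like $L^D$ treats this proxy as almost worthless.

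That conclusion ignores the fact that the senior lawyer's advice varies gradually with the contract itself. The adapter can be steep only where the proxy encoder compresses the prompt space, and Sard's theorem suggests that a smooth encoder compresses strongly over only a small set of values. This leads to our question:

*If the true policy is regular in the prompt, how much regularity of the adapter is needed for shared level sets to help?*

Our contributions are:

- We determine the minimax risk jointly in the sample size, the adapter's Hölder constant and exponent, and the encoder's smoothness (Theorem 3). For $D\ge2$, the exponent in $L^D$ can be lowered exactly when $k>d/D$.
- We show that shared level sets alone give the $D$-dimensional rate for scalar, analytic and fixed-architecture encoders. They give no polynomial improvement for some $C^\infty$ encoders (Theorem 4).
- We give one learning procedure that attains all the upper bounds. Its analysis rests on a geometric lemma: under a polynomial submersion into $\mathbb R^D$, only $O(\delta^{-D})$ subcubes of side $\delta$ of the unit cube can have pairwise disjoint images, whatever the coefficients.

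## 2 Preliminaries

We identify prompts with their embeddings and take $\mathcal X=[0,1]^d$. Zhu et al. write $D'$ for our $d$. The latent dimension satisfies $1\le D<d$. The set $\mathcal Y$ of completions is finite, and the reference policy $\pi_{\rm ref}(y\mid x)$ is bounded away from zero. Vectors carry the sup norm $|\cdot|$. Cubes are closed and axis-parallel, and $\mathbf 1=(1,\dots,1)$.

**Preference feedback.** For a policy $\pi$, the difference of implicit rewards is
$$\Delta_\pi(x,y,y')=\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}-\beta\log\frac{\pi(y'\mid x)}{\pi_{\rm ref}(y'\mid x)}.$$
An expert comparison draws $x\sim p_{\mathcal X}$ and independent $y,y'\sim\pi_{\rm ref}(\cdot\mid x)$. It prefers $y$ with probability $\sigma(\Delta_{\pi^\dagger})$, where $\pi^\dagger$ is the true policy and $\sigma$ is the logistic function. The learner sees $n$ independent comparisons.

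**Risk.** We measure error by the excess population loss of direct preference optimisation (DPO; Rafailov et al., 2023):
$$\mathcal E(\pi)=\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(\sigma(\Delta_{\pi^\dagger}))\,\big\|\,\mathrm{Bern}(\sigma(\Delta_\pi))\big).$$

**Smoothness.** For real $k>1$ let $\ell=\lceil k\rceil-1$. The norm $\|f\|_{C^k}$ is the maximum of the sup norms of the partial derivatives of order at most $\ell$ and the $(k-\ell)$-Hölder constants of those of order $\ell$.

## 3 Conditions on Proxy Feedback

The first three conditions on the proxy policy $\tilde\pi$ are those of Zhu et al.

**Condition 1 (Shared level sets).** $\tilde\pi(\cdot\mid x)=\tilde\pi(\cdot\mid x')$ exactly when $\pi^\dagger(\cdot\mid x)=\pi^\dagger(\cdot\mid x')$.

**Condition 2 (Image inclusion).** $\pi^\dagger(\mathcal X)\subseteq\tilde\pi(\mathcal X)$.

**Condition 3 (Finite-dimensional encoding).** There is a simplex $\mathcal V\subset\mathbb R^D$ and a decoder $\phi$ from $\mathcal V$ to positive distributions on $\mathcal Y$, bi-Lipschitz for the metric $\beta\|\log(p/q)\|_\infty$, such that
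$$\tilde\pi=\phi\circ f,\qquad \pi^\dagger=\phi\circ h,\qquad f,h:\mathcal X\to\mathcal V.$$

We fix the decoder and choose coordinates with $[-1,1]^D\subset\mathcal V$. We call $f$ the *proxy encoder* and assume it is continuous. Condition 1 says that $h=g\circ f$ for an injective adapter $g$. We make their fourth condition adjustable.

**Condition 4 (Adapter regularity).** For given $L\in[1,\infty]$ and $\alpha\in(0,1]$,
$$|h(x)-h(x')|\le L\,|f(x)-f(x')|^\alpha .$$

Their condition is the case $\alpha=1$, $L<\infty$. The value $L=\infty$ means that the condition is dropped. In the example, $L$ measures how far the junior lawyer may understate a distinction that she has noticed.

**Condition 5 (Regularity in the prompt).** The map $h$ is $1$-Lipschitz.

Zhu et al. assume Lipschitz dependence on the prompt when learning without a proxy. We keep this assumption when the proxy is available.

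Constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $d,D,k,\alpha,\beta,\phi,\pi_{\rm ref}$. They never depend on $n$ or $L$.

Write $\Delta_v$ for the reward difference of the distribution $\phi(v)$. At every prompt,
$$|\Delta_v|\le C,\qquad|\Delta_v-\Delta_{v'}|\le C|v-v'|,\qquad \mathbb E_{y,y'}(\Delta_v-\Delta_{v'})^2\ge c|v-v'|^2. \tag{1}$$
The first bound follows from compactness. For the others, $\Delta_v-\Delta_{v'}=t(y)-t(y')$ with $t=\beta\log(\phi(v)/\phi(v'))$. Since $\min t\le0\le\max t$, the oscillation of $t$ lies between $\|t\|_\infty$ and $2\|t\|_\infty$. We also use that, for bounded $a$ and $b$,
$$\mathrm{KL}\big(\mathrm{Bern}(\sigma(a))\,\|\,\mathrm{Bern}(\sigma(b))\big)\asymp(a-b)^2. \tag{2}$$

## 4 Adapting $\tilde\pi$ to $\pi^\dagger$ through Anchors

Conditions 4 and 5 give two reasons for prompts to have similar true responses: their proxy codes may be close, or the prompts themselves may be close. Our procedure uses both.

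### 4.1 Covering the prompt space by anchors

For dyadic $\epsilon\le1$, divide $\mathcal X$ into grid cubes of side $\epsilon$.

**Definition 1.** Two grid cubes $B,B'$ are *$\eta$-linked* if $\operatorname{dist}(f(B),f(B'))\le\eta$. An *anchor set* is a set of grid cubes such that every grid cube is linked to one of them. Its least possible size is $N_f(\epsilon,\eta)$.

Set
$$\theta=\begin{cases}0,&D=1,\\[2pt] \min\Big\{D,\ \dfrac{d-D}{k-1}\Big\},&D\ge2.\end{cases}$$

A family of encoders is *tame* if it is a definable family in an o-minimal expansion of the real field. Any single map that is real-analytic near $\mathcal X$ is tame. So is the family of all networks with a fixed finite architecture built from arithmetic operations, ReLU, sigmoid and softmax, with unrestricted weights. Both examples are definable in $\mathbb R_{\rm an,exp}$, which is o-minimal (van den Dries and Miller, 1994).

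**Theorem 1 (Number of anchors).**

(a) *If $D=1$, then $N_f(\epsilon,0)\le C\epsilon^{-1}$ for every continuous $f$.*

(b) *If $f$ belongs to a tame family $\mathcal T$, then $N_f(\epsilon,0)\le C_{\mathcal T}\,\epsilon^{-D}$.*

(c) *If $\|f\|_{C^k}\le1$ and $1\le\Lambda<\infty$, then*
$$N_f(\epsilon,\epsilon/\Lambda)\le C\min\{\epsilon^{-d},\ \Lambda^\theta\epsilon^{-D}\}.$$

*Proof.* See Appendix A.

Covering the latent space directly would give $\Lambda^D\epsilon^{-D}$ in part (c).

### 4.2 Model parametrisation and learning

As in Zhu et al., we assume that proxy data are abundant enough to identify $f$ and $\phi$. Fix a dyadic $\epsilon$ and put $\eta=(\epsilon/L)^{1/\alpha}$, with $\eta=0$ if $L=\infty$.

**Stage 1.** Choose a smallest anchor set and assign each grid cube to one linked anchor. The cubes assigned to a given anchor form a closed set, which we call a *group*. Let $A_1,\dots,A_N$ be the nonempty groups.

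**Stage 2.** Let $\mathcal V_\epsilon$ be a maximal $\epsilon$-separated subset of $\mathcal V$. Consider the vectors $(v_1,\dots,v_N)\in\mathcal V_\epsilon^N$ such that
$$|v_i-v_j|\le8\epsilon\quad\text{whenever }A_i\cap A_j\ne\emptyset .$$
Each defines a policy equal to $\phi(v_j)$ on $A_j$, with boundary points assigned by a fixed rule. Return a policy $\hat\pi$ of least empirical DPO loss in this finite class.

## 5 Convergence Rates Analysis

**Proposition 2 (Risk in terms of anchors).** *Under Conditions 1–5, for every $p_{\mathcal X}$,*
$$\mathbb E\,\mathcal E(\hat\pi)\le C\Big(\epsilon^2+\frac{N_f(\epsilon,\eta)+\log(1/\epsilon)}{n}\Big).$$
*The same bound is attainable if $f$ is known only to uniform accuracy $\eta$.*

*Proof.* See Appendix B.

The learner can choose $\epsilon$ to minimise this bound without knowing $k$. To state optimality, let
$$\mathfrak R_n(f;L,\alpha)=\inf_{\hat\pi}\ \sup_{p_{\mathcal X},\,h}\ \mathbb E\,\mathcal E(\hat\pi).$$
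The infimum is over all learners that know $f$ and $\phi$. The supremum is over all prompt distributions and all $h$ satisfying Conditions 1–5, and is zero if no such $h$ exists.

**Theorem 3 (Minimax risk).** *Let $k>1$ and $\alpha\in(0,1]$. For $n\ge1$ and $L\in[1,\infty]$, with $\infty^0=1$, put*
$$\epsilon_n^2=\min\left\{\Big(\frac{L^{\theta/\alpha}}{n}\Big)^{\frac{2}{2+D+\theta(1/\alpha-1)}},\ \ n^{-\frac2{2+d}}\right\}.$$
*If $D=1$ or $k\ne d/D$, then*
$$c\,\epsilon_n^2\ \le\ \sup_{\|f\|_{C^k}\le1}\mathfrak R_n(f;L,\alpha)\ \le\ C\,\epsilon_n^2 .$$
*If $D\ge2$ and $k=d/D$, the same holds with the lower bound divided by $(\log 2n)^{4k+2}$. The lower bounds hold for uniform $p_{\mathcal X}$.*

*Proof.* See Appendices B and C.

**Theorem 4 (Learning without Condition 4).**

(a) *If $D=1$, or if $f$ belongs to a tame family, then $\mathfrak R_n(f;\infty,1)\le Cn^{-2/(2+D)}$. In the second case $C$ also depends on the family. The rate is sharp for $f(x)=(x_1,\dots,x_D)$.*

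(b) *If $D\ge2$, there is a single $C^\infty$ encoder $f$ such that, for all large $n$,*
$$\mathfrak R_n(f;\infty,1)\ge c\,n^{-2/(2+d)}(\log n)^{-2}.$$

*Proof.* See Appendices B and C.

**Discussion.** Take $\alpha=1$ and $k\ne d/D$. The number of expert comparisons needed for a small excess risk $\epsilon^2$ is of order
$$\min\{L^{\theta}\epsilon^{-D-2},\ \epsilon^{-d-2}\}.$$
The second term is the cost of ignoring the proxy. The first replaces the factor $L^D$ from counting adapters by $L^\theta$, and $\theta\to0$ as $k\to\infty$. This does not contradict Zhu et al., whose bound controls uniform deviations over all Lipschitz adapters and does not use Condition 5.

For fixed finite $L$, the rate is $n^{-2/(2+d_{\rm eff})}$, where
$$d_{\rm eff}=\min\{d,\ D+\theta(1/\alpha-1)\}.$$
Using Conditions 4 and 5 separately gives only $\min\{d,D/\alpha\}$. For example, take $d=10$, $D=2$, $k=9$ and $\alpha=1/5$. Either condition alone gives $n^{-1/6}$, whereas the minimax rate is $n^{-1/4}$.

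The difference between $D=1$ and $D\ge2$ is topological. A scalar encoder takes all its values along a single segment of prompts. With two latent coordinates, an encoder can send many small regions of prompts to separate branches of a tree, and each branch must then be learned separately.

## 6 Related Work

**Preference learning with proxies.** The model and the encoder–adapter–decoder factorisation are due to Zhu et al. (2024), the closest earlier work. Xia et al. (2026) study alignment with biased AI feedback, and Wills et al. (2026) develop learning theory for DPO. We know of no earlier analysis of how the encoder's smoothness controls the cost of a rough adapter.

**Transfer and composite functions.** Transfer through a transformation of a source predictor is studied by Du et al. (2017), Reeve et al. (2021) and Halconruy et al. (2026). Fukuchi et al. (2026) bound the risk of an inserted adapter by the complexity of the adapter class, and their rate does not depend on the frozen encoder. Juditsky et al. (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020) treat compositions with an unknown inner map. The benchmark in that literature for a known inner map is the rate of the outer function, here $n^{-2\alpha/(2\alpha+D)}$. Theorem 3 identifies when separate regularity of the composition beats both this benchmark and the ambient rate.

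**Quantitative Sard theory.** Combining Taylor approximation with semialgebraic bounds is Yomdin's method (Yomdin, 1983; Yomdin and Comte, 2004). The ratio $d/D$ is the classical smoothness threshold for rank-zero critical values. Choosing the most degenerate point of each fibre follows the talweg idea of Kurdyka (1998), and Katz and Rogers (2018) combine semialgebraic sections with Bézout's theorem in a related way. Our branching encoder adapts the nested-cube constructions of Whitney (1935) and Kaufman (1979). Theorem 1(b) is a short consequence of standard o-minimal geometry, and the counting in Proposition 2 is that of Kolmogorov and Tikhomirov (1959). The main new steps are Theorem 1(c) and its matching lower bound with injective adapters.

## 7 Conclusion

Once the true policy is regular in the prompt, the need for a regular adapter depends on the proxy encoder. Scalar and tame encoders need none. Encoders of class $C^k$ pay $L^\theta$, and this exponent is optimal.

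The results have limits. A logarithmic gap remains at $k=d/D$. The conditions must hold on the whole embedding cube, and Theorem 4(a) uses exact knowledge of the encoder. We do not control how constants grow with $d$ or with the size of an architecture, and we do not claim that the procedure is computationally efficient.

## Appendix A. Proof of Theorem 1

We use four standard facts about o-minimal expansions of the real field (van den Dries, 1998). They apply in particular to semialgebraic sets.

- **(F1)** A set described by a first-order formula in definable sets is definable.
- **(F2)** The members of a definable family have a uniformly bounded number of connected components.
- **(F3)** A definable map on a subset of $\mathbb R^D$ is $C^1$ on an open subset of $\mathbb R^D$ that has full measure in its domain.
- **(F4)** The image of a definable map from a subset of $\mathbb R^D$ into $\mathbb R^{D+1}$ has measure zero.

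### A.1 Parts (a) and (b)

If a set $\Sigma\subseteq\mathcal X$ meets every nonempty fibre of $f$, then the grid cubes meeting $\Sigma$ form an anchor set for $\eta=0$.

For (a), let $\Sigma$ be the segment from a minimiser of $f$ to a maximiser. It meets every fibre by the intermediate value theorem, and it meets $O(1/\epsilon)$ grid cubes.

For (b), let $\Sigma$ consist of the lexicographically least point of each fibre. By (F1), these sets form a definable family as $f$ ranges over $\mathcal T$. By (F4), the projection of $\Sigma$ onto any $D+1$ coordinates is null. We may therefore translate the grid so that $\Sigma$ misses all grid faces of codimension greater than $D$.

For each translated cube meeting $\Sigma$, choose a face of least dimension that meets $\Sigma$, allowing the cube itself. The set $\Sigma$ misses the relative boundary of this face. Hence the relative interior of the face contains a whole component of $\Sigma\cap H$, where $H$ is the affine hull of the face.

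There are $O(\epsilon^{-D})$ possible flats $H$. By (F2), each contains $O_{\mathcal T}(1)$ chosen faces. A face belongs to at most $2^d$ translated cubes, and each of these meets at most $3^d$ original cubes. This proves (b). ∎

### A.2 Cubes with disjoint polynomial images

**Lemma 5.** *Let $Q:\mathbb R^p\to\mathbb R^D$ be a polynomial map of degree at most $\ell$ whose derivative has rank $D$ everywhere. Suppose $B_1,\dots,B_N\subseteq[0,1]^p$ are cubes of side $\delta$ and the sets $Q(B_i)$ are pairwise disjoint. Then $N\le C(p,\ell)\,\delta^{-D}$.*

*Proof.* Constants in this proof depend only on $p$ and $\ell$. Let $I$ range over the $D$-element subsets of the $p$ coordinates. Define
$$J(z)=\max_I|\det\partial_IQ(z)|,\qquad j(y)=\min\{J(z):z\in[0,1]^p,\ Q(z)=y\}.$$
The function $j$ is positive on $Y=Q([0,1]^p)$.

**Step 1. We show that $\int_Ydy/j(y)\le C$.** Let $s(y)$ be the lexicographically least minimiser in the definition of $j(y)$. Treating the coefficients of $Q$ as parameters, the maps $s$ form one semialgebraic family, by (F1).

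Work on the open set of full measure where $s$ is $C^1$, given by (F3). Let $s_I$ be the coordinates of $s$ indexed by $I$. Differentiating $Q(s(y))=y$ and applying the Cauchy–Binet formula gives
$$1=\sum_I\det\partial_IQ(s(y))\,\det\partial s_I(y)\le j(y)\sum_I|\det\partial s_I(y)|.$$

A point at which $\det\partial s_I\neq0$ is isolated in its fibre under $s_I$. By (F2), each fibre has at most $C$ such points. Since $s_I$ takes values in $[0,1]^D$, the area formula gives $\int|\det\partial s_I|\le C$. Summing over $I$ proves the claim.

**Step 2. We show that $\int_{Q(B_i)}dy/j(y)\ge c\delta^D$.** Let $J_i=\max_{B_i}J$, attained at a point $z$ with index set $I$. Let $S$ be the $D$-dimensional slice of $B_i$ through $z$ in the directions $I$.

On $S$, the function $\det\partial_IQ$ is a polynomial of degree at most $D\ell$. Rescaling $S$ to the unit cube and using equivalence of norms on such polynomials gives
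$$\int_S|\det\partial_IQ|\ge c\,\delta^DJ_i.$$
By Bézout's theorem, each value has at most $\ell^D$ nondegenerate preimages in $S$. The area formula therefore gives $\operatorname{vol}Q(B_i)\ge c\,\delta^DJ_i$. Since $j\le J_i$ on $Q(B_i)$, the claim follows.

The sets $Q(B_i)$ are disjoint, so the two steps give $Nc\delta^D\le C$. ∎

### A.3 Part (c)

The bound $\epsilon^{-d}$ is trivial, and part (a) covers $D=1$. Let $D\ge2$ and $\eta=\epsilon/\Lambda$. Choose a maximal family $\mathcal B$ of pairwise unlinked grid cubes. By maximality, it is an anchor set.

The centres of these cubes have $\eta$-separated images in $\mathcal V$, so $\#\mathcal B\le C\Lambda^D\epsilon^{-D}$. Let $\rho$ be the largest dyadic number not exceeding $\Lambda^{-1/(k-1)}$. It remains to prove
$$\#\mathcal B\le C\rho^{-d}(\rho/\epsilon)^D, \tag{3}$$
because the right side is at most $C\Lambda^{(d-D)/(k-1)}\epsilon^{-D}$.

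If $\rho\le\epsilon$, then (3) follows from the trivial bound. Otherwise, divide $\mathcal X$ into $\rho^{-d}$ blocks of side $\rho$. On one block write $f=P+R$, where $P$ is the Taylor polynomial of degree $\ell$ at the centre. The first derivatives of $R$ are $O(\rho^{k-1})$. Hence $R$ is $(C_1/\Lambda)$-Lipschitz on the block, and $|R|\le C_1\rho/\Lambda$ there.

We turn the remainder into $D$ extra variables by setting
$$Q(x,v)=P(x)+v/\Lambda,\qquad (x,v)\in\mathbb R^d\times\mathbb R^D.$$
This map has degree at most $\ell$, and its derivative has rank $D$ everywhere.

For $B\in\mathcal B$ in the block, with centre $x_B$, let $\tilde B\subset\mathbb R^{d+D}$ be the cube of side $\epsilon/(1+C_1)$ centred at $(x_B,\Lambda R(x_B))$. If $(x,v)\in\tilde B$, then $x\in B$ and
$$|Q(x,v)-f(x)|\le\frac{|v-\Lambda R(x_B)|}{\Lambda}+|R(x_B)-R(x)|\le\frac{\epsilon}{2\Lambda}=\frac\eta2.$$
The cubes in $\mathcal B$ are unlinked, so the sets $Q(\tilde B)$ are pairwise disjoint.

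All the cubes $\tilde B$ lie in one cube of side $O(\rho)$. After rescaling, Lemma 5 bounds their number by $C(\rho/\epsilon)^D$. Summing over blocks gives (3). ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 2

Let $\Pi$ be the finite class of Stage 2.

**Step 1. Approximation.** Two linked cubes contain points whose $h$-values differ by at most $\epsilon$. This follows from Condition 4, or from Condition 1 and compactness when $\eta=0$. By Condition 5, $h$ stays on $A_j$ within $3\epsilon$ of its value at the centre of the corresponding anchor.

Round that value to $v_j\in\mathcal V_\epsilon$. Then $|h-v_j|\le4\epsilon$ on $A_j$, so $(v_j)$ satisfies the constraint of Stage 2. By (1) and (2), $\min_\Pi\mathcal E\le C\epsilon^2$.

**Step 2. Counting.** The groups form a finite closed cover of a connected set, so their intersection graph is connected. Choose the $v_j$ along a spanning tree. There are $O(\epsilon^{-D})$ choices at the root and at most $17^D$ at each later vertex. Thus $\log\#\Pi\le C(N+\log(1/\epsilon))$.

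**Step 3. Estimation.** Let $Z_\pi$ be the DPO loss of $\pi$ minus that of $\pi^\dagger$ on one comparison, and let $\bar Z_\pi$ be its sample mean. Then $\mathbb EZ_\pi=\mathcal E(\pi)$ and $|Z_\pi|\le|\Delta_\pi-\Delta_{\pi^\dagger}|\le C$. By (2), $\mathbb EZ_\pi^2\le C\mathcal E(\pi)$. For a small constant $t>0$,
$$\mathbb Ee^{-tZ_\pi}\le1-t\,\mathcal E(\pi)+t^2\,\mathbb EZ_\pi^2\le e^{-t\mathcal E(\pi)/2}.$$
Independence and a sum over $\Pi$ give $\mathbb E\exp\{tn(\mathcal E(\hat\pi)/2-\bar Z_{\hat\pi})\}\le\#\Pi$. Since $\hat\pi$ minimises $\bar Z_\pi$, Jensen's inequality yields
$$\tfrac12\,\mathbb E\,\mathcal E(\hat\pi)\le\min_\Pi\mathcal E+\frac{\log\#\Pi}{tn}.$$

**Step 4. An approximate encoder.** Given $\hat f$ with $\|\hat f-f\|_\infty\le\eta$, use $3\eta$-links for $\hat f$. Every $\eta$-link for $f$ is such a link, and every such link is a $5\eta$-link for $f$. The argument above applies with $16\epsilon$ in place of $8\epsilon$ in Stage 2. ∎

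### B.2 Upper bounds in Theorems 3 and 4

Put $\Lambda(\epsilon)=\epsilon/\eta=L^{1/\alpha}\epsilon^{1-1/\alpha}\ge1$. The number $\epsilon_n$ of Theorem 3 solves
$$n\epsilon^2=\min\{\epsilon^{-d},\ \Lambda(\epsilon)^\theta\epsilon^{-D}\}. \tag{4}$$
Apply Proposition 2 with a dyadic $\epsilon\asymp\epsilon_n$. The number of anchors is at most a constant times the right side of (4). For $L<\infty$ this is Theorem 1(c), and for $L=\infty$ it is Theorem 1(a) or the trivial bound. The right side of (4) also dominates $\log(1/\epsilon)$. This gives the upper bound in Theorem 3.

For Theorem 4(a), take $\epsilon\asymp n^{-1/(2+D)}$ and use Theorem 1(a) or (b). ∎

## Appendix C. Proofs of the Lower Bounds

Throughout, $p_{\mathcal X}$ is uniform.

### C.1 Reduction to a hypercube

We use the following form of Assouad's lemma.

**Lemma 6.** *Fix $f$, and let $h_s$, $s\in\{0,1\}^N$, satisfy Conditions 1–5. Let $E_1,\dots,E_N\subseteq\mathcal X$ be disjoint sets of total volume at most $\mu$. Suppose that flipping $s_j$ changes $h_s$ only on $E_j$, by at most $\epsilon$ everywhere, and by at least $c_1\epsilon$ on a set of volume at least $c_1\mu/N$. If $n\mu\epsilon^2\le C_1N$, then*
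$$\mathfrak R_n(f;L,\alpha)\ge c\mu\epsilon^2,$$
*where $c$ also depends on $c_1$ and $C_1$.*

*Proof.* By Pinsker's inequality, the excess risk of any $\hat\pi$ under $h_s$ is at least $2\sum_j\mathcal L_j(s)$, where
$$\mathcal L_j(s)=\int_{E_j}\mathbb E_{y,y'}\big(\sigma(\Delta_{\hat\pi})-\sigma(\Delta_{h_s(x)})\big)^2dx .$$
If $s$ and $s'$ differ only at $j$, then (1) gives $\mathcal L_j(s)+\mathcal L_j(s')\ge c\mu\epsilon^2/N$.

At least half of the sets $E_j$ have volume at most $2\mu/N$. For these $j$, (1) and (2) bound the KL divergence between the two sample laws by $Cn\mu\epsilon^2/N\le C'$. Hence $\int\min(dP_s,dP_{s'})\ge e^{-C'}/2$ (Tsybakov, 2009, Lemma 2.6). Averaging over $s$ and summing over these $j$ proves the lemma. ∎

### C.2 An injective perturbation

Divide $[0,1]^D$ into $q^D$ cells of side $1/q$ with centres $w_j$. Define
$$\tau_j(w)=\tfrac12\Big(\tfrac1{2q}-|w-w_j|\Big)_+,\qquad \Psi_s(w)=w+\sum_js_j\tau_j(w)\,e_D .$$
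The map $\Psi_s$ is the identity plus a $\frac12$-Lipschitz map, so it is injective and $\frac32$-Lipschitz. It is piecewise affine, maps each cell into itself, and fixes the origin.

Take $f(x)=(x_1,\dots,x_D)$ and $h_s=\frac12\Psi_s\circ f$. Then $\|f\|_{C^k}\le1$, and Conditions 1–5 hold for every $L$ and $\alpha$. Lemma 6 with $\mu=1$, $q=\lceil n^{1/(2+D)}\rceil$ and $\epsilon=1/q$ gives the lower bound $cn^{-2/(2+D)}$. This completes Theorem 4(a), and Theorem 3 for $D=1$.

### C.3 A branching encoder

From now on $D\ge2$. Put $\kappa=\max\{k,d/D\}$, so that $\theta=(d-D)/(\kappa-1)$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$.

Let $K_0=[-1,-\frac12]^D$ and $p_0=-\frac12\mathbf 1$. Choose a smooth $\xi:\mathbb R\to[0,1]$ with $\xi(\frac14)=0$ and $\xi(\frac34)=1$. Set
$$F_0(x)=\chi(4x)\,p_0-\tfrac12\chi(t)\,(\xi(t_1),\dots,\xi(t_D)),\qquad t=8x-\tfrac12\mathbf 1 .$$
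This map is supported in $[0,\frac14]^d$. Its image is $K_0$ together with the segment from $0$ to $p_0$. Its role is to ensure Condition 2.

**Lemma 7.** *Let $m\ge1$, $\rho=2^{-Dm}$ and $S=\rho^{-d}$. Put $\lambda_m=m^{2k+1}$ if $k=d/D$, and $\lambda_m=1$ otherwise. There are numbers $a\asymp\rho^\kappa/\lambda_m$ and $b\asymp\rho$, and a smooth map $F:\mathcal X\to[-1,1]^D$ with $\|F\|_{C^k}\le C$, with the following properties.*

1. *We have $K_0\subseteq F(\mathcal X)\subseteq M:=T\cup K_0\cup\dots\cup K_S$. Here $T$ is a finite polygonal tree with endpoints $p_0,\dots,p_S$, and $K_i=p_i+[0,a]^D$ for $i\ge1$. The cubes $K_i$ are disjoint, and $K_i\cap T=\{p_i\}$.*
2. *If $i\ge1$, $z\in K_i$ and $z'\in M\setminus K_i$, then $|z-z'|\ge\frac12|z-p_i|$.*
3. *There are disjoint cubes $U_i=x_i+[0,b]^d$, $1\le i\le S$, such that*
$$F(x_i+bt)=p_i+a\chi(t)(t_1,\dots,t_D)\qquad(t\in[0,1]^d).$$
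*Outside these cubes, $F$ takes values in $T\cup K_0$.*

*Proof.* **Step 1. Nested cubes.** Start with the domain cube $[\frac12,1]^d$ and the target cube $[0,a_0]^D$, where $a_0\le1$ is chosen in Step 4. Put $\gamma_i=\frac14\min\{i,m+1-i\}^{-2}$.

At level $i=1,\dots,m$, divide each current domain cube into cells, with $2^D$ cells per side. Divide its partner target cube into cells, with $2^d$ per side. Both then have $2^{dD}$ cells, which we pair arbitrarily. In each cell keep the concentric cube of relative side $1-2\gamma_i$.

This gives pairs $(U_\nu,W_\nu)$ of domain and target cubes, indexed by the nodes $\nu$ of a rooted tree. Since $\gamma_i\le\frac14$ and $\sum_i\gamma_i\le1$, the side lengths at level $i$ satisfy
$$b_i\asymp2^{-Di},\qquad a_i\asymp a_02^{-di}.$$
The cubes of level $m$ are the $U_i$ and $K_i$ of the statement, with $b=b_m$ and $a=a_m$.

**Step 2. The tree.** Let $p_\nu$ be the corner of $W_\nu$ with least coordinates, and let $\nu^-$ be the parent of $\nu$. Join $p_{\nu^-}$ to the least corner of the cell containing $W_\nu$ by moving in the directions $e_1,\dots,e_D$ in turn. Then move in the direction $\mathbf 1$ to $p_\nu$. Call this path $\Gamma_\nu$.

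Within one parent cube, the axis-parallel parts of these paths form a tree. Indeed, each cell corner they visit, other than $p_{\nu^-}$, has a unique predecessor, obtained by decreasing its last nonzero grid coordinate. Because $D\ge2$, these parts lie in cell boundaries. Each diagonal part enters only its own cell and meets $W_\nu$ only at $p_\nu$.

By induction on the level, all these paths together with the segment $[p_0,0]$ form a tree $T$ with the incidences stated in property 1.

Since $\gamma_m=\frac14$, the cube $K_i$ is at distance $a/2$ from the boundary of its cell. Inside that open cell, $M\setminus K_i$ contains only points $p_i-u\mathbf 1$ with $u>0$. Such a point is at distance at least $|z-p_i|$ from $z\in K_i$. Every other point of $M\setminus K_i$ is at distance at least $a/2\ge|z-p_i|/2$. This proves property 2.

**Step 3. The map.** Parametrise each $\Gamma_\nu$ smoothly by $[0,1]$, coming to rest at the ends of its at most $D+1$ segments. At level $i$, its derivatives up to order $\ell+1$ are then $O(a_i)$.

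Choose smooth cutoffs $\zeta_\nu:\mathcal X\to[0,1]$, equal to $1$ on $U_\nu$ and supported in the interior of its cell. They can be chosen with derivatives of order $l\le\ell+1$ bounded by $C(\gamma_ib_i)^{-l}$. Writing $\Phi(t)=\chi(t)(t_1,\dots,t_D)$, define
$$F(x)=F_0(x)+\sum_{\nu\ne\text{root}}\big(\Gamma_\nu(\zeta_\nu(x))-p_{\nu^-}\big)+a\sum_{i=1}^S\Phi\Big(\frac{x-x_i}{b}\Big).$$

At any point, the nonzero cutoffs lie along one ancestral chain, and all but the deepest equal $1$. If there are any, the middle sum telescopes to $\Gamma_\nu(\zeta_\nu(x))\in T$, where $\nu$ is the deepest node. On $U_i$ it equals $p_i$. This proves properties 1 and 3.

**Step 4. Smoothness.** The terms of level $i$ have disjoint supports. Their sum has derivatives of order $l\le\ell+1$ bounded by $Ca_i(\gamma_ib_i)^{-l}$. By interpolation, its $C^k$ norm is at most $Ca_i(\gamma_ib_i)^{-k}$. The last sum in $F$ obeys the bound for level $m$. Therefore
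$$\|F\|_{C^k}\le C+Ca_0\sum_{i=1}^m2^{(Dk-d)i}\min\{i,m+1-i\}^{2k}.$$
The sum is $O(1)$ if $Dk<d$, is $O(2^{(Dk-d)m})$ if $Dk>d$, and is at most $m^{2k+1}$ if $Dk=d$. Choose $a_0=1$, $2^{-(Dk-d)m}$ or $m^{-2k-1}$ respectively. Then $\|F\|_{C^k}\le C$ and $a\asymp\rho^\kappa/\lambda_m$. ∎

### C.4 Lower bound in Theorem 3 for $D\ge2$

**Step 1. Scales.** Let $\epsilon=\epsilon_n$, $\eta=(\epsilon/L)^{1/\alpha}$ and $\Lambda=\epsilon/\eta\in[1,\infty]$. Choose $m\ge1$ with
$$\rho=2^{-Dm}\asymp\max\{\epsilon,\Lambda^{-1/(\kappa-1)}\},$$
and put $q=4\lceil\rho/\epsilon\rceil$. Take $F$ from Lemma 7. Then $m\le C\log2n$, and by (4),
$$c\epsilon\le\rho/q\le\epsilon,\qquad \rho/a\le C\lambda_m\Lambda,\qquad N:=\rho^{-d}(q/2)^D\asymp n\epsilon^2. \tag{5}$$

On $K_i$, $i\ge1$, use the local coordinate $w=(z-p_i)/a$. Give each $K_i$ one bit for each of the $(q/2)^D$ cells contained in $[\frac14,\frac34]^D$, and fix the bits of the other cells at zero. Let $s=(s^1,\dots,s^S)\in\{0,1\}^N$ collect the free bits. Define $\bar\Psi_s:M\to M$ to act as $\Psi_{s^i}$ in the local coordinate of $K_i$, and as the identity elsewhere.

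**Step 2. Amplifying the perturbation.** Define $u_s:M\to[0,1/q]$ to be zero on $T\cup K_0$, and on $K_i$ set
$$u_s(p_i+aw)=\operatorname{dist}\big((\Psi_{s^i}(w))_D,\ \tfrac2q\mathbb Z\big).$$
The two definitions agree at $p_i$. The distance function has slope $\pm1$ across each cell. Flipping the bit of cell $j$ therefore changes $u_s$ by exactly $\tau_j(w)$ in absolute value.

On $K_i$, the function $u_s$ is $\frac3{2a}$-Lipschitz and vanishes at $p_i$. It is nonnegative, so property 2 shows that it is $\frac3a$-Lipschitz on all of $M$. For $L<\infty$, (5) gives
$$\rho\,|u_s(z)-u_s(z')|\le C\lambda_m\,\epsilon\min\{1,|z-z'|/\eta\}\le C\lambda_mL|z-z'|^\alpha. \tag{6}$$

By property 3, $\rho\,u_s\circ F$ vanishes outside the interiors of the $U_i$, and is $O(\rho/b)$-Lipschitz on each $U_i$. It is therefore $C$-Lipschitz on $\mathcal X$.

**Step 3. Making the adapter injective.** Any finite tree has a polygonal drawing in a half-plane with its endpoints on the boundary line, in depth-first order, and all other points in the interior. Renumber the cubes in this order, starting from $p_0$. Drawing $T$ in the $(z_1,z_D)$-plane gives a continuous, piecewise affine injection $\iota:M\to\mathbb R^D$ such that:

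- $\iota(p_0-w/2)=w$ for $w\in[0,1]^D$;
- $\iota(p_i+aw)=w+2i\,e_D$ for $w\in[0,1]^D$ and $i\ge1$;
- $\iota$ maps $T\setminus\{p_0,\dots,p_S\}$ into $\{z_1<0\}$.

The finitely many maps $\iota\circ\bar\Psi_s$ are continuous and piecewise affine on a compact polyhedron, hence Lipschitz. Choose $0<\delta\le\rho$ so that every $\delta\,\iota\circ\bar\Psi_s$ is $1$-Lipschitz and bounded by $1$. Put
$$G_s=\delta\,\iota\circ\bar\Psi_s+\rho\,u_s\,e_1 .$$

We check that $G_s$ is injective. It sends the tree minus its endpoints injectively into $\{z_1<0\}$. It sends the cubes $K_i$ into the disjoint sets
$$\{z_1\ge0,\ \ 2i\delta\le z_D\le(2i+1)\delta\}.$$
On $K_0$ it equals $\delta\iota$. On $K_i$ with $i\ge1$, the last coordinate of $G_s$ determines $(\Psi_{s^i}(w))_D$, because $e_1\ne e_D$. This determines $u_s$. Subtracting $\rho u_se_1$ then recovers $\Psi_{s^i}(w)$, and hence $w$.

**Step 4. Checking the conditions.** Choose a constant $c_0\in(0,1]$ with $\|c_0F\|_{C^k}\le1$. Let $z_0$ be the centre of $K_0$. For a small constant $c_2\le\frac18$, define
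$$f=c_0F,\qquad h_s=c_0\Big(z_0+\frac{c_2}{\lambda_m}\,G_s\circ F\Big).$$
Condition 1 holds because $G_s$ is injective. Since $|G_s|\le2$, we have $h_s(\mathcal X)\subseteq c_0K_0\subseteq f(\mathcal X)\subseteq\mathcal V$, which gives Conditions 2 and 3.

For $c_2$ small enough, Conditions 4 and 5 also hold. The first term of $G_s$ is bounded and $1$-Lipschitz, and $F$ is $C$-Lipschitz. The second term is controlled by (6) and the last paragraph of Step 2.

**Step 5. Applying Lemma 6.** For the bit of cell $j$ in $K_i$, let $E_{ij}$ be the preimage under $F$ of the interior of that cell. These sets are disjoint. Since $\delta\le\rho$, flipping the bit changes $G_s$ by exactly $\rho\,\tau_j(w)\le\epsilon$ in norm on that cell, and by zero elsewhere.

Consider the prompts $x_i+bt$ with $t\in[\frac14,\frac34]^d$ and $|(t_1,\dots,t_D)-w_j|\le\frac1{4q}$. They lie in $E_{ij}$ and have volume $\asymp b^dq^{-D}\asymp1/N$. At these prompts, $G_s\circ F$ changes by at least $\rho/(8q)\ge c\epsilon$.

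By (5), Lemma 6 applies with $\mu=1$ and amplitude $\epsilon/\lambda_m$. It gives
$$\mathfrak R_n(f;L,\alpha)\ge c\,\epsilon_n^2/\lambda_m^2 .$$
Here $\lambda_m=1$ unless $k=d/D$, in which case $\lambda_m^2\le C(\log2n)^{4k+2}$. ∎

### C.5 Proof of Theorem 4(b)

Inside $[\frac12,1]^d$, take disjoint slabs of thickness $1/(4j^2)$ for $j\ge1$. For each large $j$, place $N_j\asymp j^{-2}2^{jd}$ disjoint cubes of side $2^{-j}$ in the $j$-th slab. Enumerate all these cubes as $B_1,B_2,\dots$, with sides $\rho_1,\rho_2,\dots$.

Let $\chi_i$ be $\chi$ rescaled to $B_i$, and let $v_i=e_1+e_2/i$. Choose $a_i>0$ so small that all derivatives of $a_i\chi_i$ of order at most $i$ are bounded by $2^{-i}$. For $s\in\{0,1\}^{\mathbb N}$, define
$$f=F_0+\sum_ia_i\chi_iv_i,\qquad h_s=z_0+c\Big(F_0+\sum_i(1+s_i)\rho_i\chi_iv_i\Big).$$

The encoder $f$ is $C^\infty$ and takes values in $[-1,1]^D$. The open rays spanned by the $v_i$ are disjoint and miss $F_0(\mathcal X)\subseteq[-1,0]^D$. The map in parentheses is obtained from $f$ by rescaling each ray by a positive factor. Hence $f$ and $h_s$ have the same level sets.

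The functions $\rho_i\chi_i$ are uniformly Lipschitz and have disjoint supports. For small $c$, the map $h_s$ is therefore $1$-Lipschitz, with image in $K_0\subseteq f(\mathcal X)$. Conditions 1, 2, 3 and 5 hold.

Given large $n$, choose $j$ with $2^{-j}\asymp n^{-1/(2+d)}$, and vary only the bits in the $j$-th slab. Lemma 6 applies with $N=N_j$, $\mu\asymp j^{-2}$ and $\epsilon=2^{-j}$. It gives
$$\mathfrak R_n(f;\infty,1)\ge c\,j^{-2}2^{-2j}\asymp n^{-2/(2+d)}(\log n)^{-2}.\qquad∎$$
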